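# Optimal Approximation Ratios for Diversifying Seeds in Social Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seed-Diversified Influence Maximization (SDIM) asks for $k$ seeds that maximize a utility of spread and average pairwise dissimilarity. Zhang (2019) stated a $(1/e-\epsilon)$ approximation for three utilities: Perfect Substitutes, Perfect Complements and Cobb-Douglas. The argument needs an extension of the utility to be non-negative. We show that this condition can fail, and that the guarantee can fail with it. When the condition holds, we improve the ratio to $1-1/e-\epsilon$ for the first two utilities and to $(1-1/e)^a-\epsilon$ for Cobb-Douglas with spread exponent $a$. These ratios are optimal, whereas generic non-monotonic submodular maximization cannot reach $0.471$. We obtain the same ratios without non-negativity for community and embedding similarities of bounded norm. We also determine the best ratios, assuming Almost-ETH, when the diversity term is non-negative only on sets of size at most $\lambda k$.

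## I. Introduction

Influence Maximization (IM) [2] selects $k$ users of a social network so that a cascade started from them reaches as many people as possible. A campaign may also want these users to differ from one another. Zhang [1] models this by combining the spread $\sigma(S)$ with the average pairwise dissimilarity $d(S)$ of the seeds. That paper extends each utility $g$ to a function $\tilde g$ on sets of all sizes and applies Random-Greedy [3] to obtain the ratio $1/e-\epsilon$. Two issues remain.

**Non-negativity.** The guarantee of Random-Greedy assumes $\tilde g\ge0$ on all sets, but the proof in [1] covers only sets of size at most $k$. We give an instance on which the algorithm returns utility zero. In fact, SDIM with unrestricted similarities has no constant-factor approximation under Almost-ETH, so some assumption is necessary.

**Approximation Ratio.** When $\tilde g\ge0$, one could try a newer algorithm for non-monotonic submodular maximization. However, no algorithm for that general problem achieves $0.471$ with polynomially many queries [5].

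In this paper, we approximate spread and diversity simultaneously. Suppose that the extended diversity is non-negative on sets of size at most $\lambda k$. We compute a polynomial-size list of seed sets such that, for every seed set $O$, some listed $S$ satisfies
$$\sigma(S)\ge(1-1/e-\epsilon)\,\sigma(O),\qquad d(S)\ge(1-1/\lambda^2-\epsilon)\,d(O).$$
Already for $\lambda=2$, all three utilities have ratio at least $1-1/e-\epsilon\approx0.632$. Under full non-negativity, the ratio for Cobb-Douglas with equal exponents rises from $0.367$ to $0.795$. We prove matching hardness results for every $\lambda$.

The idea is to cap the coordinates of a fractional solution at $1/\lambda$. Scaling such a solution by $\lambda$ multiplies its total similarity by $\lambda^2$, so non-negativity forces that similarity to be small. The cap may block important nodes, but it blocks only $O(\lambda k)$ nodes. This is few enough to handle their similarities by sampling, after which we lift their cap and restart. A constant number of restarts suffices.

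## II. Related Work

**Seed Diversification.** Tang et al. [8] introduce diversity into IM, and Caliò and Tagarelli [9] study monotonic submodular diversity measures. For the sum of a submodular function and pairwise distances, guarantees are known for metrics [10], distances of negative type [11] and semi-metrics [12]. The dissimilarities in SDIM need not belong to these classes.

The closest algorithmic work is by Abboud et al. [13]. For the sum of a monotonic submodular function and an arbitrary pairwise density, they obtain $1-1/e$ up to an additive error, in *quasi-polynomial* time. Our algorithms take polynomial time and give multiplicative ratios for all three utilities. Both [12] and [13] derive hardness from Densest $k$-Subgraph, as we do.

**Non-monotonic Submodular Maximization.** For non-negative functions under $|S|\le k$, the ratio has been raised to $0.401$ [4], to $4/9$ [5], and most recently to a constant $\chi\in[0.464,0.471]$ [6]. The query barrier is about $0.47044$ [5]. Chen and Kuhnle [7] allow negative values, with a ratio that depends on curvature.

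**Techniques.** We use continuous greedy [14], linearization of quadratic forms by sampling [16], [17], and pipage rounding [19]. Ene and Nguyen [15] cap coordinates in continuous greedy for a different purpose. Growing a small pool of nodes over constantly many rounds is in the spirit of Barbosa et al. [18].

## III. Problem Formulation

### A. Seed-Diversified Influence Maximization (SDIM)

Let $n=|V|$ and $2\le k\le n/2$. (The ratio in [1] is stated for $k=o(n)$.) A *$k$-set* is a subset of $V$ of size $k$.

**Spread.** The function $\sigma$ is non-negative, monotonic and submodular, and is given by a value oracle. This covers the Independent Cascade (IC) and Linear Threshold models [2]. There, by Hoeffding's inequality and a union bound, the average over $O(n^3/\epsilon^2)$ live-edge graphs is within a factor $1\pm\epsilon$ of $\sigma$ on all sets with high probability.

**Seed Diversity.** Let $\mathrm{Sim}(u,v)\in[0,1]$, which we may take to be symmetric. For $T\subseteq V$, define
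$$\tilde d(T)=1-\frac1{k(k-1)}\sum_{u,v\in T,\ u\ne v}\mathrm{Sim}(u,v).$$
On $k$-sets this is the average dissimilarity, and we write it as $d$. Two similarities are proposed in [1]:
$$\mathrm{Sim}_C(u,v)=1-\exp(-\mathbf e_u\cdot\mathbf e_v),\qquad \mathrm{Sim}_L(u,v)=\frac1{1+\exp(-\mathbf e_u\cdot\mathbf e_v)}.$$
In the first, $\mathbf e_u$ lists the community membership probabilities of $u$. In the second, it is an embedding of $u$.

**Definition 1 (SDIM [1]).** *Given $\beta>0$ and constants $a,b>0$ with $a+b=1$, maximize one of the following over $k$-sets:*

- *Perfect Substitutes: $g_S=\sigma+\beta d$.*
- *Perfect Complements: $g_C=\min\{\sigma,\beta d\}$.*
- *Cobb-Douglas: $g_D=\sigma^ad^{\,b}$.*

Replacing $d$ by $\tilde d$ gives the extensions $\tilde g_S,\tilde g_C,\tilde g_D$.

### B. Non-negativity

Lemma 2 and Theorem 7 of [1] assert that $\tilde d$ and these extensions are non-negative. The proof bounds the number of ordered pairs in a set by $k(k-1)$, which fails for larger sets. This affects the final guarantee.

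**Theorem 1.** *For every $k\ge2$ and $n\ge5k$, there is an instance on which Random-Greedy has ratio $0$ for $g_C$ and $g_D$, and at most $2/(k+1)$ for $g_S$.*

We therefore make the assumption explicit, and measure how much of it is needed.

**Definition 2.** *For $\lambda\in[1,\infty]$, an instance is $\lambda$-non-negative if $\tilde d(T)\ge0$ whenever $|T|\le\lambda k$.*

Every instance is $1$-non-negative. The functions $\tilde g_C$ and $\tilde g_D$ are defined and non-negative on all sets exactly when the instance is $\infty$-non-negative. The condition $\tilde g_S\ge0$ is weaker, and Theorem 4 treats it separately.

## IV. Algorithms

Write $\alpha=1-1/e$ and $\theta=1-1/\lambda^2$. The parameters $\epsilon\in(0,1/2)$ and $\lambda$ are fixed, and finite $\lambda$ is rational. Given the oracle, all our algorithms succeed with probability at least $1-2^{-n}$.

**Table I.** Ratios for SDIM, up to $\epsilon$. The ratio stated in [1] is $1/e$.

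| Assumption | $g_S$ and $g_C$ | $g_D$ | Matching hardness |
|---|---|---|---|
| $\tilde g\ge0$ on all sets | $\alpha$ | $\alpha^a$ | NP-hard |
| $\mathrm{Sim}_C$ or $\mathrm{Sim}_L$, bounded norms | $\alpha$ | $\alpha^a$ | NP-hard |
| $2$-non-negative | $\alpha$ | $\alpha^a(3/4)^b$ | Almost-ETH |
| $\lambda$-non-negative | $\min\{\alpha,\theta\}$ | $\alpha^a\theta^b$ | Almost-ETH |
| None | no constant | no constant | Almost-ETH |

### A. General Similarities

Take $\lambda<\infty$ and $\delta=1/\lceil26/\epsilon\rceil$. Let $A$ be the similarity matrix with its diagonal set to zero. Put $q(x)=x^TAx/k^2$ and $q(T)=q(\mathbf 1_T)$, so that
$$1-\tilde d(T)=\tfrac{k}{k-1}\,q(T).\tag{1}$$
For a threshold $\tau\ge0$, the function $f=\min\{\sigma,\tau\}$ is monotonic and submodular. Its multilinear extension is $F(x)=\mathbb E f(R_x)$, where $R_x$ contains each $v$ independently with probability $x_v$.

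**Linearization.** We maintain a set $H$ of uncapped nodes and put $L=V\setminus H$. The vector $y_H$ agrees with $y$ on $H$ and is zero elsewhere, and likewise for $y_L$. For a vector $p\ge0$ and a number $c$, define
$$P=\Big\{y\in[0,1]^V:\ (1-\delta)k\le\sum_vy_v\le k,\ \ Ay_H\le kp,\ \ p\cdot(y_H+2y_L)\le ck\Big\}.$$
Given a $k$-set $O$, we call $\tau$, $c$ and $p$ *good* if, respectively,
$$(1-\delta)\sigma(O)\le\tau\le\sigma(O),\qquad 4\delta\le c-q(O)\le5\delta,\qquad 0\le p-\tfrac1kA\mathbf 1_{O\cap H}\le2\delta\mathbf 1.$$

> **Algorithm 1: Capped-Greedy$(f,H,p,c)$**
>
> 1. Set $x=0$ and $M=\lceil\max\{2\lambda,k^2/\delta\}\rceil$.
> 2. Repeat $M$ times:
>    - Set $Z=\{v\in L:x_v>1/\lambda-1/M\}$.
>    - If no $y\in P$ vanishes on $Z$, output $(\text{fail},Z)$ and stop.
>    - Estimate $w\approx\nabla F(x)$ by sampling.
>    - Among $y\in P$ vanishing on $Z$, maximize $w\cdot y$. Set $x=x+y/M$.
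> 3. Output $(x,Z)$.

A run is *accurate* if every estimated coordinate has error at most $\delta\tau/(4k)$. Each partial derivative is the mean of a marginal gain in $[0,\tau]$. Hence polynomially many samples make a run accurate with probability at least $1/2$.

**Lemma 1.** *Every run has $|Z|\le2\lambda k$. If it does not fail, then $x\in P$ and $x_v\le1/\lambda$ on $L$. Suppose that $\tau,c,p$ are good, the run is accurate, and its output satisfies*
$$|O\cap Z|\le\delta k,\qquad f(O\setminus Z)\ge(1-\delta)\tau.\tag{2}$$
*Then the run does not fail, and $F(x)\ge\alpha(1-2\delta)\tau$.*

**Rounding.** The procedure Round$(x)$ draws $R_{(1-\delta)x}$ and adds or removes arbitrary nodes to reach size $k$.

**Lemma 2.** *Let $k\ge14/\delta^3$ and $x\in P$. With probability at least $\delta/2$, the set $S=\mathrm{Round}(x)$ satisfies $f(S)\ge F(x)-2\delta\tau$ and $q(S)\le q(x)+7\delta$.*

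**Lemma 3.** *Let $Q$ be a symmetric matrix with zero diagonal and entries in $[0,1]$. Given a vector $z$ with entries in $[0,1]$ and sum at most $s$, we can find in polynomial time a set $T$ with $|T|\le s$ and $\mathbf 1_T^TQ\mathbf 1_T\ge z^TQz-3s$.*

**Lifting the Cap.** Algorithm 2 guesses $p$ from a sample and moves blocked nodes into $H$. It uses $k$ dummy nodes whose similarity to every node is zero.

> **Algorithm 2: Cap-and-Restart$(\tau,c)$**
>
> 1. Set $H=\emptyset$ and $m=\lceil\ln(4n)/(2\delta^2)\rceil$.
> 2. Repeat for $2/\delta$ rounds:
>    - Draw $u_1,\dots,u_m$ independently and uniformly from the union of $H$ and the dummies.
>    - Set $p_v=\delta+\frac1m\sum_iA_{vu_i}$ for all $v\in V$.
>    - Run Capped-Greedy$(f,H,p,c)$.
>    - If it does not fail, list the pair $(S,T)$, where $S=\mathrm{Round}(x)$ and $T$ comes from Lemma 3 with $Q=A$, $z=x_H+\lambda x_L$ and $s=\lambda k$.
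>    - In either case, set $H=H\cup Z$.

Repeating Algorithm 2 over a grid of values $(\tau,c)$ gives a guarantee that holds on every instance.

**Theorem 2.** *For any similarity and any $\lambda\in[1,\infty)$, we can compute in time $n^{O(\epsilon^{-3}\log(\lambda/\epsilon))}$ a list of pairs $(S,T)$ with $|S|=k$ and $|T|\le\lambda k$. For every $k$-set $O$, some listed pair satisfies*
$$\sigma(S)\ge(\alpha-\epsilon)\sigma(O),\qquad d(S)\ge\theta\,d(O)+\frac{\tilde d(T)}{\lambda^2}-\epsilon.$$

Non-negativity lets us drop the term $\tilde d(T)$ and also remove the additive error. This is our main result.

**Theorem 3.** *Let $\lambda\in(1,\infty]$. On $\lambda$-non-negative instances, we can compute in polynomial time a list of $k$-sets such that, for every $k$-set $O$, some listed $S$ satisfies*
$$\sigma(S)\ge(\alpha-\epsilon)\sigma(O),\qquad d(S)\ge(\theta-\epsilon)d(O).$$
*Consequently, SDIM has approximation ratio $\min\{\alpha,\theta\}-\epsilon$ for $g_S$ and $g_C$, and $\alpha^a\theta^b-\epsilon$ for $g_D$.*

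All three ratios are at least $1-1/e-\epsilon$ once $\lambda\ge\sqrt e\approx1.65$.

**Perfect Substitutes.** For $g_S$, the spread can compensate for a negative diversity term.

**Theorem 4.** *Let $\lambda\ge2$ be an integer. If $\tilde g_S(T)\ge0$ whenever $|T|\le\lambda k$, then $g_S$ can be approximated in polynomial time with ratio*
$$\Big(\frac1\alpha+\frac{\lambda}{\lambda^2-1}\Big)^{-1}-\epsilon.$$
*If $\tilde g_S\ge0$ on all sets, the ratio $\alpha-\epsilon$ is achievable.*

The first expression already exceeds $0.51$ at $\lambda=3$ for small $\epsilon$. Theorems 3 and 4 together give the first row of Table I.

**Time Complexity.** For fixed $\lambda$, Theorem 3 takes time $n^{O(\epsilon^{-6}\log(1/\epsilon))}$. This is far slower than Random-Greedy, and we have not tried to optimize the exponent.

### B. Community and Embedding Similarities

Natural instances can violate non-negativity. For example, under $\mathrm{Sim}_C$ with disjoint communities, $2k$ nodes from one community have $\tilde d\le1-4\alpha<0$. For such similarities, however, a sample of constant size gives a good $p$ even when $H=V$, so no cap is needed.

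**Theorem 5.** *Let $\mathrm{Sim}(u,v)=\varphi(\mathbf e_u\cdot\mathbf e_v)$ with $\varphi:\mathbb R\to[0,1]$. Assume one of the following:*

1. *$\varphi$ is $1$-Lipschitz and $\|\mathbf e_u\|^2\le B$ for a constant $B\ge1$, in any dimension.*
2. *$\varphi$ is monotonic and the dimension is constant.*

*We can compute in polynomial time a list of $k$-sets such that, for every $k$-set $O$, some listed $S$ has $\sigma(S)\ge(\alpha-\epsilon)\sigma(O)$ and $d(S)\ge d(O)-\epsilon$. For $\mathrm{Sim}_C$ and $\mathrm{Sim}_L$ with bounded norms, SDIM has ratio $\alpha-\epsilon$ for $g_S$ and $g_C$, and $\alpha^a-\epsilon$ for $g_D$.*

For $\mathrm{Sim}_C$, the norm condition holds if each node belongs to at most $B$ communities in expectation. The total number of communities is unrestricted.

### C. Hardness

The Almost-Exponential Time Hypothesis (Almost-ETH) [20] states that 3SAT on $t$ variables has no $O(2^{t^{1-\gamma}})$-time algorithm for any $\gamma>0$. We assume it for randomized algorithms.

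**Theorem 6.** *Fix $\lambda\in[1,\infty)$. Under Almost-ETH, no randomized polynomial-time algorithm achieves ratio $\min\{\alpha,\theta\}+\epsilon$ for $g_S$ or $g_C$, or $\alpha^a\theta^b+\epsilon$ for $g_D$, on $\lambda$-non-negative instances. This holds under the IC model with $k=o(n)$. In the first two rows of Table I, exceeding the stated ratios by $\epsilon$ is NP-hard.*

The case $\lambda=1$ gives the last row of Table I.

## V. Conclusion

We have determined the approximability of SDIM under the non-negativity condition on which the $1/e$ guarantee rests. We have done the same for $\lambda$-non-negative instances, and for community and embedding similarities of bounded norm. Our results are theoretical, and two questions remain open. The first is whether the same ratios can be reached in time polynomial in both $n$ and $1/\epsilon$. The second is the optimal ratio in Theorem 4 for finite $\lambda$.

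## Appendix

### A. Proof of Theorem 1

Take $2k$ leaders, each of which activates one private follower with certainty. All other nodes are isolated, and $O$ consists of $k$ of them. Set $\mathrm{Sim}=0$ within $O$ and $\mathrm{Sim}=1$ on all other pairs. Let $\beta=k^2$.

In each step, Random-Greedy picks one of the $k$ nodes with the largest marginal gains. Suppose its current set consists of $i\le k-2$ leaders. Every possible addition gives the same value $\tilde d\ge2/k$, so $\beta\tilde d\ge2k>\sigma$. All three utilities therefore rank the additions strictly by spread. A leader adds $2$, any other node adds at most $1$, and at least $k$ leaders remain.

Hence the first $k-1$ picks are leaders, and the output has $d=0$. It has $g_C=g_D=0$ and $g_S\le2k$. In contrast, $g_C(O)=k$, $g_D(O)=k^a$ and $g_S(O)=k+k^2$. ∎

### B. Proof of Lemma 1

A coordinate in $L$ increases only while it is at most $1/\lambda-1/M$, and then by at most $1/M$. So it never exceeds $1/\lambda$. Every $v\in Z$ has $x_v>1/(2\lambda)$ and $\sum_vx_v\le k$, which gives $|Z|\le2\lambda k$. If the run does not fail, $x$ is an average of points of $P$.

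Since $p$ and $c$ are good, we have $A\mathbf 1_{O\cap H}\le kp$ and
$$p\cdot(\mathbf 1_{O\cap H}+2\cdot\mathbf 1_{O\cap L})\le\tfrac1k(\mathbf 1_{O\cap H}+2\cdot\mathbf 1_{O\cap L})^TA\mathbf 1_{O\cap H}+4\delta k\le kq(O)+4\delta k\le ck.$$
Both inequalities pass to subsets of $O$, because $A,p\ge0$. Let $O'=O\setminus Z$, where $Z$ is the output set. By (2), $\mathbf 1_{O'}\in P$. The blocked set only grows during the run, so $\mathbf 1_{O'}$ is feasible in every iteration. In particular, the run does not fail.

Monotonicity and submodularity give
$$\nabla F(x)\cdot\mathbf 1_{O'}\ge\sum_{v\in O'}\mathbb E[f(R_x\cup\{v\})-f(R_x)]\ge f(O')-F(x).$$
By accuracy and (2), the chosen $y$ satisfies
$$\nabla F(x)\cdot y\ge(1-\delta)\tau-F(x)-\delta\tau/2.$$
All second derivatives of $F$ lie in $[-\tau,0]$. The second-order loss in one step is thus at most $\tau k^2/(2M^2)\le\delta\tau/(2M)$, and
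$$F(x+y/M)-F(x)\ge\tfrac1M\big((1-2\delta)\tau-F(x)\big).$$
Starting from $F(0)\ge0$, after $M$ steps we have $F(x)\ge(1-(1-1/M)^M)(1-2\delta)\tau\ge\alpha(1-2\delta)\tau$. ∎

### C. Proof of Lemma 2

Let $R=R_{(1-\delta)x}$.

**Spread.** The function $t\mapsto F(tx)$ is concave and non-negative, so $\mathbb Ef(R)\ge(1-\delta)F(x)\ge F(x)-\delta\tau$. Since $0\le f\le\tau$, the event $f(R)\ge\mathbb Ef(R)-\delta\tau$ has probability at least $\delta$.

**Size.** The mean of $|R|$ lies in $[(1-2\delta)k,(1-\delta)k]$, and its variance is at most $k$. By Chebyshev's inequality, $(1-3\delta)k\le|R|\le k$ fails with probability at most $1/(\delta^2k)$.

**Similarity.** Since $A$ has zero diagonal, $\mathbb Eq(R)\le q(x)$. Write $k^2q(R)$ as a sum over ordered pairs. Terms on disjoint pairs are independent. Terms on the same two nodes contribute at most $2k^2$ to the variance, and terms sharing one node contribute at most $4k^3$. Thus $q(R)>q(x)+\delta$ has probability at most $6/(\delta^2k)$.

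All three requirements hold with probability at least $\delta-7/(\delta^2k)\ge\delta/2$. In that case, Round adds at most $3\delta k$ nodes. This does not decrease $f$, and it increases $q$ by at most $6\delta$. ∎

### D. Proof of Lemma 3

Let $\psi(z)=z^T(Q+I)z$. Along the direction $\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$, its quadratic coefficient is $2-2Q_{uv}\ge0$. So if $z_u$ and $z_v$ are both fractional, we can shift mass between them until one is integral, without decreasing $\psi$.

Repeating this gives a vector $z'$ with the same sum and at most one fractional coordinate. It satisfies $z'^TQz'\ge\psi(z')-s\ge z^TQz-s$. Setting the fractional coordinate to zero loses at most $2s$. ∎

### E. Proof of Theorem 2

If $k<14/\delta^3$, list $(O,O)$ for every $k$-set $O$. Otherwise, use the grids
$$\tau\in\{\sigma(\{v\})(1+\delta)^j:\ v\in V,\ 0\le j\le\log_{1+\delta}k\},\qquad c\in\{0,\delta,\dots,2\}.$$
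Fix $O$. The value $\sigma(O)$ lies between $\max_{v\in O}\sigma(\{v\})$ and $k$ times that maximum, and $q(O)\le1$. So the grids contain good values of $\tau$ and $c$. Consider one execution of Algorithm 2 with these values, and note that $f(O)=\tau$.

**Guessing $p$.** Condition on the history before a round. By Lemma 1, $|H|\le4\lambda k/\delta$. Extend $O\cap H$ by dummies to a set $O^+$ of size $k$. All $m$ samples lie in $O^+$ with probability at least $(1+4\lambda/\delta)^{-m}$.

Given this event, the samples are independent and uniform in $O^+$, so $A_{vu_i}$ has mean $(A\mathbf 1_{O\cap H})_v/k$. By Hoeffding's inequality, $p$ is then good with probability at least $1-2ne^{-2\delta^2m}\ge1/2$. Therefore, with probability at least
$$\pi=\Big(\tfrac14(1+4\lambda/\delta)^{-m}\Big)^{2/\delta}=n^{-O(\delta^{-3}\log(\lambda/\delta))},$$
every round has a good $p$ and an accurate run. Assume that this happens.

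**Some round satisfies (2).** The sets $Z$ of different rounds are disjoint. Hence fewer than $1/\delta$ rounds violate the first inequality of (2).

Suppose a round violates the second, which requires $\tau>0$. Since $O\cap H\subseteq O\setminus Z$, submodularity gives
$$f(O\cap(H\cup Z))-f(O\cap H)\ge f(O)-f(O\setminus Z)>\delta\tau.$$
The quantity $f(O\cap H)$ never decreases and stays in $[0,\tau]$, so there are fewer than $1/\delta$ such rounds. Thus one of the $2/\delta$ rounds satisfies (2). In the first such round, Lemma 1 gives $x\in P$ with $F(x)\ge\alpha(1-2\delta)\tau$.

**Similarity of $x$.** Put $\mu=(x_H+2x_L)^TAx_H/k^2$, so that $q(x)=\mu+q(x_L)$. The constraints of $P$ give
$$\mu\le p\cdot(x_H+2x_L)/k\le c.\tag{3}$$
Because of the cap, $z=x_H+\lambda x_L$ lies in $[0,1]^V$, and its sum is at most $\lambda k$. Since $A\ge0$ and $\lambda\ge1$, we have $q(z)\ge\mu+\lambda^2q(x_L)$. Lemma 3 gives $q(z)\le q(T)+3\lambda/k$. Combining these facts,
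$$q(x)\le\theta\mu+\frac{q(z)}{\lambda^2}\le\theta q(O)+\frac{q(T)}{\lambda^2}+6\delta.$$

**Rounding.** The random choices of Round do not affect $H$, $p$ or $x$. By Lemma 2, with conditional probability at least $\delta/2$,
$$\sigma(S)\ge(\alpha-4\delta)\tau\ge(\alpha-5\delta)\sigma(O),\qquad q(S)\le\theta q(O)+\frac{q(T)}{\lambda^2}+13\delta.$$
Multiply the second inequality by $k/(k-1)\le2$, and use (1) and $\theta+\lambda^{-2}=1$. This yields $d(S)\ge\theta d(O)+\tilde d(T)/\lambda^2-26\delta$, where $26\delta\le\epsilon$.

**Repetition.** Run Algorithm 2 independently $\lceil4n/(\delta\pi)\rceil$ times at each grid point. A fixed $O$ is then missed with probability at most $e^{-2n}$. A union bound over at most $2^n$ sets completes the proof. ∎

### F. Proof of Theorem 3

The case $\lambda=\infty$ follows from the case $\lambda=\lceil\epsilon^{-1/2}\rceil$ after rescaling $\epsilon$. So let $\lambda$ be finite, and put $\gamma=\min\{\epsilon,\lambda-1\}/4$. If $k<1/\gamma$, list all $k$-sets. Otherwise, we claim that every $k$-set $O$ has a companion $k$-set $O'$ with
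$$\sigma(O')\ge(1-\epsilon/2)\sigma(O),\qquad d(O')\ge\max\{d(O),\gamma/2\}.$$

*Case 1.* If $d(O)\ge\gamma/2$, take $O'=O$.

*Case 2.* Otherwise, let $j=\lceil\gamma k\rceil\le2\gamma k$. By submodularity, some $O_0\subseteq O$ of size $k-j$ has $\sigma(O_0)\ge(1-j/k)\sigma(O)$. Choose a set $J$ of $j$ nodes outside $O$, and put $O'=O_0\cup J$. The bound on $\sigma(O')$ follows from monotonicity.

Write $s=1-\tilde d$. The pairs inside $O'$ are distinct from the pairs that lie inside $O$ but not inside $O_0$. Since $|O\cup J|\le\lambda k$,
$$s(O')+s(O)-s(O_0)\le s(O\cup J)\le1.$$
Also $s(O_0)\le1-j/k$. Hence $d(O')\ge s(O)-s(O_0)\ge j/k-d(O)\ge\gamma/2$, which proves the claim.

Apply Theorem 2 with accuracy $\epsilon\gamma/2$, and take the pair $(S,T)$ that it provides for $O'$. Then $\sigma(S)\ge(\alpha-\epsilon)\sigma(O)$. As $\tilde d(T)\ge0$,
$$d(S)\ge\theta d(O')-\epsilon\gamma/2\ge(\theta-\epsilon)d(O').$$
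This gives the diversity bound, which is trivial if $\epsilon>\theta$. For the utility ratios, take $O$ optimal, return the best listed set, and rescale $\epsilon$. ∎

### G. Proof of Theorem 4

Let $O$ be optimal, with value $\mathrm{OPT}$. Every $k$-set has spread at most $\mathrm{OPT}$.

We first show that $\beta\le2\,\mathrm{OPT}$. Take any set $W$ of size $2k$, and write $s=1-\tilde d$. Non-negativity and subadditivity give $\beta s(W)\le\beta+\sigma(W)\le\beta+2\,\mathrm{OPT}$. A uniformly random $k$-subset of $W$ has expected $s$-value at most $s(W)/4$. Therefore $\mathrm{OPT}\ge\beta-(\beta+2\,\mathrm{OPT})/4$, as required.

Now run the algorithm of Theorem 2 and cover each listed $T$ by $\lambda$ sets of size $k$. Return the best among these sets and the listed sets $S$, and call its value $Y$. Every listed $T$ has $\beta\tilde d(T)\ge-\sigma(T)\ge-\lambda Y$. The pair provided for $O$ therefore gives
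$$(1+1/\lambda)Y\ge\alpha\sigma(O)+\theta\beta d(O)-3\epsilon\,\mathrm{OPT},\qquad Y\ge\alpha\sigma(O)-\epsilon\,\mathrm{OPT}.$$
Multiply the second inequality by $\theta/\alpha-1\in[0,1]$ and add it to the first:
$$(1/\lambda+\theta/\alpha)\,Y\ge(\theta-4\epsilon)\,\mathrm{OPT}.$$
Rescaling $\epsilon$ proves the first statement. Taking $\lambda=\Theta(1/\epsilon)$ proves the second. ∎

### H. Proof of Theorem 5

As before, we may assume $k\ge14/\delta^3$. Fix $O$, and draw $u_1,\dots,u_m$ independently and uniformly from $O$. For a vector $w$, let
$$\Delta(w)=\frac1m\sum_i\varphi(\mathbf e_{u_i}\cdot w)-\frac1k\sum_{u\in O}\varphi(\mathbf e_u\cdot w).$$
We claim that, for a constant $m$, some sample has $|\Delta(\mathbf e_v)|\le\delta/2$ for all $v$.

*Case 1.* Let $w$ range over $\|w\|^2\le B$, and let $\xi_i$ be independent random signs. Symmetrization and the contraction inequality [23, Lemmas 26.2 and 26.9] give, in turn,
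$$\mathbb E\sup_w\Delta(w)\le\frac2m\mathbb E\sup_w\sum_i\xi_i\varphi(\mathbf e_{u_i}\cdot w)\le\frac2m\mathbb E\sup_w\sum_i\xi_i\,\mathbf e_{u_i}\cdot w.$$
The last expression equals $(2\sqrt B/m)\,\mathbb E\|\sum_i\xi_i\mathbf e_{u_i}\|\le2B/\sqrt m$. The same bound holds for $-\Delta$. Both suprema are non-negative, since $\Delta(0)=0$. Hence $\mathbb E\sup_w|\Delta(w)|\le4B/\sqrt m$, and $m=\lceil64B^2/\delta^2\rceil$ suffices.

*Case 2.* Write $\varphi(t)=\int_0^1\mathbf 1[\varphi(t)>s]\,ds$. Each set $\{u:\varphi(\mathbf e_u\cdot w)>s\}$ is cut out by a halfspace. Halfspaces in dimension $r$ have VC dimension $r+1$. By [24], some sample, of a size depending only on $r$ and $\delta$, estimates the fraction of $O$ in every halfspace within $\delta/2$. Integrating over $s$ proves the claim.

The mean of $\varphi(\mathbf e_u\cdot\mathbf e_v)$ over $u\in O$ differs from $(A\mathbf 1_O)_v/k$ by at most $1/k\le\delta/2$. So for the sample above, $p_v=\delta+\frac1m\sum_i\varphi(\mathbf e_{u_i}\cdot\mathbf e_v)$ is good for $H=V$.

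Enumerate all $n^m$ samples and all grid values $(\tau,c)$. For each choice, run Capped-Greedy with $H=V$ and $\lambda=1$, followed by Round, $\lceil8n/\delta\rceil$ times. Here $Z=\emptyset$, so (2) holds for good guesses, and (3) gives $q(x)\le c$. By Lemmas 1 and 2, each such run has probability at least $\delta/4$ of producing a set with
$$\sigma(S)\ge(\alpha-5\delta)\sigma(O),\qquad q(S)\le q(O)+12\delta.$$
Equation (1) and a union bound over $O$ prove the first statement.

Finally, $\mathrm{Sim}_C$ and $\mathrm{Sim}_L$ arise from the $1$-Lipschitz functions $1-e^{-\max\{t,0\}}$ and $1/(1+e^{-t})$. In both cases $d(O)\ge1/(1+e^B)$. Accuracy $\epsilon/(1+e^B)$ therefore gives $d(S)\ge(1-\epsilon)d(O)$, and the ratios follow. ∎

### I. Proof of Theorem 6

We use two known results.

**Densest Subgraph [20, Theorem 1].** Let $\Gamma$ be a graph on $N$ vertices, let $h\le N$, and put $\rho=2^{-\sqrt{\log_2N}}$. Under Almost-ETH, no polynomial-time algorithm distinguishes the following cases.

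- YES: $\Gamma$ has an $h$-clique.
- NO: every $h$ vertices span at most $\rho\binom h2$ edges.

The reduction in [20] is deterministic, so it also applies to randomized algorithms under our form of the hypothesis.

**Coverage [21], as stated in [22, Section 4.2].** For every $\eta>0$, there is a constant $\kappa$ for which the following is NP-hard. Given $k$ groups of $\kappa$ subsets of a universe $U$, distinguish the following cases.

- YES: some choice of one set from each group covers $U$.
- NO: any $k$ sets cover at most $(\alpha+\eta)|U|$ elements.

The groups are the question–prover pairs of Feige's proof system. Padding the formula therefore makes $k$ exceed any given polynomial in the input length.

**Construction.** Take an instance $(\Gamma,h)$ with $h\ge2$. If $h^2<1/\rho$, a NO instance has no edges and the problem is trivial. So we may assume that both $\rho$ and $1/h$ are $o(1/\log^2N)$. Apply the coverage reduction to the NP statement "$\Gamma$ has an $h$-clique", with $k\ge N$. The two instances are then both YES or both NO.

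Color the vertices of $\Gamma$ independently and uniformly with $r=\lfloor h/(2\ln N)\rfloor$ colors. Color the groups cyclically, so that each color has at most $2k/r$ groups. The network is as follows.

- There is a *candidate* $(i,X,v)$ for every group $i$, every set $X$ in it, and every vertex $v$ with the color of $i$. We call $v$ its label.
- Each element of $U$ has $k^2$ *followers*. Let $W=k^2|U|$ be their total number.
- The candidate $(i,X,v)$ activates all followers of elements of $X$ with probability $1$.

Thus $k=o(n)$, and every $k$-set has spread at most $W+k$. Two candidates with adjacent labels have similarity $0$. Every other pair has similarity $(k-1)/(\lambda^2k)$. A set of at most $\lambda k$ nodes has total similarity at most $k(k-1)$, so the instance is $\lambda$-non-negative.

*Case 1: YES.* With probability at least $1-re^{-h/r}\ge1-1/N$, every color occurs in the clique. Fix one clique vertex of each color. From each group, select the candidate formed by its covering set and the fixed vertex of its color. Seeds of different colors have similarity $0$, so
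$$\sigma\ge W,\qquad d\ge1-\frac{2k}{r(k-1)}=1-o(1).$$

*Case 2: NO.* Every $k$-set $S$ has $\sigma(S)\le k+(\alpha+\eta)W$. Each vertex labels at most $D=2\kappa k/r$ candidates. Let $z_v$ be the number of seeds labeled $v$, divided by $D$. Then $z_v\in[0,1]$ and $\sum_vz_v\le h$.

Apply Lemma 3 to the adjacency matrix $Q$ of $\Gamma$. The number of ordered pairs of seeds with adjacent labels is
$$D^2z^TQz\le D^2(\rho h^2+3h)=O\big(k^2(\rho+1/h)\log^2N\big)=o(k^2).$$
Hence every $k$-set satisfies both
$$\sigma(S)\le(\alpha+\eta+o(1))W\qquad\text{and}\qquad d(S)\le\theta+o(1).$$

**The gaps.** Up to $o(1)$, the ratio of the NO bound to the YES bound is:

- $(\alpha+\eta)^a\theta^b$ for $g_D$;
- $\alpha+\eta$ for $g_S$ with $\beta=1$, and for $g_C$ with $\beta=2W$;
- $\theta$ for $g_S$ with $\beta=kW$, and for $g_C$ with $\beta=1$.

The cascade is deterministic, so the value of any output can be evaluated. For small $\eta$, an algorithm exceeding a stated ratio by $\epsilon$ would therefore distinguish the two cases.

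**NP-hardness.** Use the coverage instance alone, with one candidate per set and the same followers, and set every $\mathbf e_u=0$. Then $\mathrm{Sim}_C\equiv0$, which is $\infty$-non-negative, and $\mathrm{Sim}_L\equiv1/2$. In either case $d$ is a constant that is at least $1/2$. The gap is $\alpha+\eta+o(1)$ for $g_S$ with $\beta=1$ and for $g_C$ with $\beta=2W$. It is $(\alpha+\eta+o(1))^a$ for $g_D$. ∎
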